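# A short proof of optimal level set estimation for tournament and crowdsourcing problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In crowdsourcing and in tournaments, one sees noisy entries of an $n\times d$ matrix $M$ that becomes bi-isotonic once its rows and columns are suitably permuted. Graf, Carpentier and Verzelen proved that the entries above $p+h$ can be separated from those below $p-h$ in polynomial time, at the minimax rate up to logarithmic factors. We give a short, self-contained proof of their theorem. Our estimator sorts the rows using their sums over intervals of the current column order, sorts the columns in the same way, and repeats. The analysis rests on one recursive inequality for one potential. The ranking procedure uses neither $p$ nor $h$, and the factors $\log^{5/2}(nd)$ and $\log^{7/2}(nd)$ in the original bounds both become $\log(nd)\log\log(2nd)$.

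## 1 Introduction

Many ranking problems are described by a matrix $M\in[0,1]^{n\times d}$ of success probabilities. In crowdsourcing, $M_{ij}$ is the chance that expert $i$ solves question $j$. In a tournament, it is the chance that player $i$ defeats player $j$. Classical models give $M$ a parametric form [1, 2]. The bi-isotonic model asks only that $M$ be monotone along rows and columns after unknown permutations. It contains the strong stochastic transitivity model for tournaments [3, 4].

For square matrices with about one observation per entry, the minimax squared Frobenius risk is of order $n$ up to logarithms [3]. Efficient procedures have improved steadily [4, 5, 6, 7], but a computational gap is conjectured for this loss. See [8] for a survey.

### 1.1 Separating large entries from small ones

Graf, Carpentier and Verzelen [9] considered a different goal. Given a threshold $p$ and a tolerance $h$, one must tell the entries with $M_{ij}\ge p+h$ from those with $M_{ij}\le p-h$. They showed that this problem has no computational gap.

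With $\lambda_0\le\log(nd)$ observations per entry on average and noise level $\sigma$, their main theorem [9, Theorem 3.2] provides row and column permutations that are computable in polynomial time. With probability $1-\delta$, these permutations misplace at most

$$c(\sigma^2\vee1)\log^{5/2}(nd/\delta)\,\frac{n\vee d}{\lambda_0h^2}\tag{1}$$

entries. The authors deduce a classifier whose risk obeys the same bound with the factor $\log^{7/2}(nd)$ [9, Theorem 3.5]. Their proof follows a tree of trisections of the rows. It estimates the relevant columns at each node, and it tracks how the undecided rows interleave with the other branches.

### 1.2 Our contribution

We prove both guarantees for a different and simpler polynomial-time estimator, which keeps only one permutation from each round to the next.

Given an order of the columns, the *mixed zone* of a row runs from its first small entry to its last large entry. We measure the order by the sum of the square roots of the lengths of these zones. After normalization, one round of sorting takes this potential from $\psi$ to at most $13+6\sqrt\psi$. It is therefore bounded after about $\log\log(n\vee d)$ rounds, and one more round gives the optimal loss. To our knowledge, the potential and its recursion are new. The sorting step is built from known ingredients, which are credited in Section 6.

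The proof uses no result of [9]. Its only probabilistic input is a Chernoff bound.

### 1.3 Organization and notation

Section 2 sets up the model and Section 3 states the results. Sections 4 and 5 define the estimators, and Section 6 compares the argument with earlier work. The appendix contains the proofs.

Put $[n]=\{1,\dots,n\}$, $x_+=x\vee0$ and $m=n\vee d$. We assume $m\ge2$. An *order* of the columns is a permutation $\nu$ of $[d]$, where $\nu(j)$ is the position of column $j$. A *$\nu$-interval* is a set of columns with consecutive positions. The same terms apply to rows. The letters $c,c'$ denote positive universal constants.

## 2 Preliminaries

### 2.1 Problem formulation

Let $\pi$ and $\eta$ be permutations of $[n]$ and $[d]$. A matrix $M\in[0,1]^{n\times d}$ belongs to $\mathbb C_{\rm Biso}(\pi,\eta)$ if $M_{\pi^{-1}(i)\eta^{-1}(j)}$ is non-increasing in $i$ and in $j$. The union of these classes is $\mathbb C_{\rm Biso}$.

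The data are a $\mathrm{Poisson}(\lambda_0nd)$ number of i.i.d. triples $(i_t,j_t,Y'_t)$. The entry $(i_t,j_t)$ is uniform on $[n]\times[d]$, and

$$Y'_t=M_{i_tj_t}+W'_t,\qquad \mathbb E\big[e^{\theta W'_t}\mid i_t,j_t\big]\le e^{\theta^2\sigma^2/2}\quad\text{for all }\theta\in\mathbb R .$$

This is the model of [9]. It covers Bernoulli observations.

### 2.2 Permutation and classification losses

For $a<b$, call two numbers *$(a,b)$-separated* if one is at most $a$ and the other is at least $b$. The permutation loss of [9] is

$$\mathcal L_{p,h}(\hat\pi,\hat\eta)=\Big|\Big\{(i,j):\ M_{\pi^{-1}(i)\eta^{-1}(j)}\text{ and }M_{\hat\pi^{-1}(i)\hat\eta^{-1}(j)}\text{ are }(p-h,p+h)\text{-separated}\Big\}\Big|.$$

The classification loss of $\hat R\in\{0,1\}^{n\times d}$, written $L_{0,1,\mathtt{NA}}$ in [9], is

$$L_{p,h}(\hat R)=\big|\{(i,j):M_{ij}\ge p+h,\ \hat R_{ij}=0\}\big|+\big|\{(i,j):M_{ij}\le p-h,\ \hat R_{ij}=1\}\big|.$$

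We take $h>0$, since (1) is vacuous for $h=0$.

## 3 Main results

### 3.1 Minimax lower bound

The benchmark is the following form of [9, Theorem 3.1]. It plays no role in the upper bounds, and we include a brief proof for completeness.

**Proposition 3.1.** *Suppose that the noise is $\mathcal N(0,\sigma^2)$, that $0<h\le p\wedge(1-p)$ and that $\lambda_0h^2\le\sigma^2/8$. For each of the two losses, the minimax risk over $\mathbb C_{\rm Biso}$ is at least*

$$c\Big[\frac{\sigma^2(n\vee d)}{\lambda_0h^2}\wedge nd\Big].$$

### 3.2 Upper bounds for ranking and classification

Section 4 defines a polynomial-time estimator $(\hat\pi,\hat\eta)$ that uses only the data, $\sigma$, $\lambda_0$ and $\delta$.

**Theorem 3.2.** *Let $\delta\in(0,1)$, $\sigma>0$, $\lambda_0>0$ and $M\in\mathbb C_{\rm Biso}(\pi,\eta)$. With probability at least $1-\delta$, simultaneously for all $p\in[0,1]$ and $h\in(0,1]$,*

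$$\mathcal L_{p,h}(\hat\pi,\hat\eta)\le c(\sigma^2\vee1)\log(nd/\delta)\log\log(2nd)\,\frac{n\vee d}{\lambda_0h^2}.\tag{2}$$

*If $\delta=1/(nd)$ and $\lambda_0\le\log(nd)$, then*

$$\mathbb E\big[\mathcal L_{p,h}(\hat\pi,\hat\eta)\big]\le\Big[c'(\sigma^2\vee1)\log(nd)\log\log(2nd)\,\frac{n\vee d}{\lambda_0h^2}\Big]\wedge nd.\tag{3}$$

This implies (1). It also gives the guarantees for several thresholds in [9, Corollary 3.3 and Remark 3.4].

Section 5 derives from $\hat\eta$ a classifier $\hat R_p$, which does not depend on $h$.

**Theorem 3.3.** *Both statements of Theorem 3.2 hold with $L_{p,h}(\hat R_p)$ in place of $\mathcal L_{p,h}(\hat\pi,\hat\eta)$.*

## 4 Description of the ranking algorithm

### 4.1 Intuition behind the procedure

This subsection is informal and is not used in the proofs. Suppose that $n=d$ and that $M$ takes only the values $p\pm h$. A sum of $q$ entries is observed with an error of about $\rho\sqrt q$, where $\rho$ is defined below. Put $w=\rho/h$. Two rows can then be compared if some interval of length $q$, in the current column order, contains well over $w\sqrt q$ columns on which they differ.

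If the level set is a triangle, mixed zones of length $q$ thus lead to mixed zones of length about $w\sqrt q$. The lengths fall quickly to $w^2$, and the loss is about $w^2n$.

In general the zones need not become short. Suppose that the large entries form a square whose side is a small multiple of $w\sqrt n$. The square may go undetected, which is acceptable because its area is of order $w^2n$. But each of its rows then keeps a zone of length about $n$.

Neither the largest zone nor the total length of the zones treats these two examples alike. The sum of the square roots of the lengths does: it is of order $wn$ in both.

### 4.2 Definition of the estimators

Set

$$K=2\lceil\log_2\log_2m\rceil+2,\qquad\lambda=\frac{\lambda_0}K,\qquad\rho=4(\sigma\vee1)\sqrt{\frac{\log(2Km^3/\delta)}{\lambda}}.\tag{4}$$

Assign each observation independently and uniformly to one of $K$ batches. Let $Y^{(k)}_{ij}$ be $1/\lambda$ times the sum of the observations of entry $(i,j)$ in batch $k$. By Poisson thinning, all the variables $Y^{(k)}_{ij}$ are independent.

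> **$\mathtt{Scan}(Y,\nu)$**, for a matrix $Y$ and an order $\nu$ of its columns.
>
> 1. Draw an edge from row $u$ to row $v$ if some $\nu$-interval $Q$ with $|Q|\ge\rho^2$ satisfies $\sum_{j\in Q}(Y_{uj}-Y_{vj})>2\rho\sqrt{|Q|}$.
> 2. Return a row order $\mu$ such that $\mu(u)<\mu(v)$ for every edge $u\to v$. If the graph has a cycle, return any order.

Start from any fixed row order $\tau_0$. For $k=1,\dots,K$, let

$$\tau_k=\begin{cases}\mathtt{Scan}\big((Y^{(k)})^T,\tau_{k-1}\big)&\text{if $k$ is odd (a column order)},\\ \mathtt{Scan}\big(Y^{(k)},\tau_{k-1}\big)&\text{if $k$ is even (a row order)}.\end{cases}$$

The estimators are $\hat\eta=\tau_{K-1}$ and $\hat\pi=\tau_K$.

**Computational complexity.** With prefix sums and a topological sort, a round costs $O(n^2d^2)$ operations. One may also scan only the full interval and the intervals whose length is a power of two. This lowers the cost of a round to $O(nd(n+d)\log m)$ and affects only the constants, as explained after Lemma B.1.

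## 5 Classification matrix estimation

Each row chooses its best cut along the estimated column order:

$$\hat t_i\in\operatorname*{argmax}_{0\le t\le d}\ \sum_{j:\,\hat\eta(j)\le t}\big(Y^{(K)}_{ij}-p\big),\qquad(\hat R_p)_{ij}=\mathbf 1\{\hat\eta(j)\le\hat t_i\}.\tag{5}$$

No further sample is needed.

## 6 Discussion

### 6.1 Connection to earlier sorting procedures

Comparing rows through partial sums over blocks of columns, and then sorting the comparison graph topologically, goes back to the two-dimensional sorting of Mao, Pananjady and Wainwright [4]. Iterated refinements appear in [5, 6, 7, 9].

Mao, Weed and Rigollet [10] used $\log\log n$ rounds on fresh batches for noisy sorting. Their argument corresponds to the triangular example of Section 4.1, where the uncertainty shrinks uniformly over the rows. Lemma B.2 can be seen as an averaged form of that recursion which holds for level sets of any shape.

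### 6.2 Comparison with the original proof

We borrow several ideas from [9]:

- the test in step 1 of $\mathtt{Scan}$;
- the reduction to row and column losses;
- the sets $S(u,v)$ below, which are their sets $Q^*$ for an interval of rows;
- the use of many tolerances to analyze a classifier.

The difference lies in how the relevant columns are located. In [9] they are estimated for every group of rows and every pair $(p,h)$. Here all intervals of one order are scanned, so the levels enter only in the analysis. Moreover, Lemma B.2 applies to an arbitrary input order, so no errors have to be followed from round to round. The sorting tree, the envelopes, the empirical medians and the undecided sets are therefore not needed.

Our argument does not address the conjectured gap for the Frobenius loss.

## A Reduction to row and column losses

The analysis holds for any initial order and any rule for choosing a topological sort. We may therefore relabel the rows and columns so that $\pi$ and $\eta$ are identities. In Appendices A–C, $M_{ij}$ is thus non-increasing in both indices.

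Let $\xi$ be the event that, in every round $k$,

$$\Big|\sum_{j\in Q}\big(Y^{(k)}_{ij}-M_{ij}\big)\Big|\le\rho\sqrt{|Q|}\quad\text{for all rows $i$ and all $\tau_{k-1}$-intervals $Q$ with }|Q|\ge\rho^2,\tag{6}$$

where both matrices are transposed if $k$ is odd. Appendix E shows that $\mathbb P(\xi)\ge1-\delta$. On this event the argument is deterministic.

For a row order $\mu$ and a column order $\nu$, define

$$\mathcal R^{a,b}(\mu)=\big|\{(i,j):M_{ij}\text{ and }M_{\mu(i)j}\text{ are $(a,b)$-separated}\}\big|,$$

$$\mathcal C^{a,b}(\nu)=\big|\{(i,j):M_{ij}\text{ and }M_{i\nu(j)}\text{ are $(a,b)$-separated}\}\big|.$$

**Proposition A.1.** *Let $\Gamma=25000\rho^2m$. On $\xi$, for all real $a<b$,*

$$\mathcal R^{a,b}(\hat\pi)\vee\mathcal C^{a,b}(\hat\eta)\le\frac\Gamma{(b-a)^2}.$$

We prove this in Appendix B. The main theorem follows at once.

**Proof of Theorem 3.2.** After a change of indices, $\mathcal L_{p,h}$ counts the pairs $(i,j)$ for which $M_{ij}$ and $M_{\hat\pi(i)\hat\eta(j)}$ are $(p-h,p+h)$-separated. For such a pair, the intermediate entry $M_{\hat\pi(i)j}$ is either $(p-h,p)$-separated from the smaller of the two or $(p,p+h)$-separated from the larger. Hence, on $\xi$,

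$$\mathcal L_{p,h}(\hat\pi,\hat\eta)\le\mathcal R^{p-h,p}(\hat\pi)+\mathcal R^{p,p+h}(\hat\pi)+\mathcal C^{p-h,p}(\hat\eta)+\mathcal C^{p,p+h}(\hat\eta)\le\frac{4\Gamma}{h^2}.$$

Substituting (4) gives (2).

The loss never exceeds $nd$. For $\delta=1/(nd)$, the complement of $\xi$ therefore adds at most $1$ to the risk. If $\lambda_0\le\log(nd)$, then $\Gamma/h^2\ge1$, and (3) follows. ∎

## B Analysis of the alternating scans (proof of Proposition A.1)

We state the definitions and lemmas for a round that sorts the rows. By transposition they also apply to the other rounds.

### B.1 Validity of one scan

For a column order $\nu$ and rows $u,v$, let

$$D_\nu(u,v)=\max_Q\frac1{\sqrt{|Q|}}\Big|\sum_{j\in Q}(M_{uj}-M_{vj})\Big|,$$

where $Q$ ranges over the non-empty $\nu$-intervals. This is a pseudometric on $[n]$. Since the rows of $M$ decrease entrywise, it is also *monotone*: if $u\le u'\le v'\le v$, then $D_\nu(u',v')\le D_\nu(u,v)$.

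Put $r=4\rho$. Call a row order $\mu$ *$\nu$-accurate* if $D_\nu(i,\mu(i))\le r$ for all $i$.

**Lemma B.1.** *On $\xi$, each $\tau_k$ with $k\ge1$ is $\tau_{k-1}$-accurate.*

**Proof.** Write $\nu=\tau_{k-1}$ and $\mu=\tau_k$. By (6), an edge $u\to v$ forces $\sum_{j\in Q}(M_{uj}-M_{vj})>0$ for some $Q$, and hence $u<v$. So the graph is acyclic.

Suppose that $u<v$ and $\mu(u)>\mu(v)$. There is then no edge $u\to v$, so (6) gives $\sum_{j\in Q}(M_{uj}-M_{vj})\le4\rho\sqrt{|Q|}$ for every $\nu$-interval with $|Q|\ge\rho^2$. For a shorter interval, the sum is at most $|Q|\le\rho\sqrt{|Q|}$. Thus $D_\nu(u,v)\le r$ for every inverted pair.

Now suppose that $\mu(i)>i$. Among the $\mu(i)$ rows in positions $1,\dots,\mu(i)$, some row $v$ has $v\ge\mu(i)$. The pair $(i,v)$ is inverted, so $D_\nu(i,\mu(i))\le D_\nu(i,v)\le r$. The case $\mu(i)<i$ is symmetric. ∎

In the faster variant of Section 4.2, each interval with $|Q|\ge\rho^2$ lies in a scanned interval at most twice as long. The terms $M_{uj}-M_{vj}$ above are non-negative, so the lemma holds with $r=4\sqrt2\rho$.

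### B.2 A recursion for the potential

Fix levels $a<b$ and put $w=r/(b-a)$. Call an entry *low* if it is at most $a$, and *high* if it is at least $b$. Let

$$S(u,v)=\{j:\ M_{uj}\text{ is high and }M_{vj}\text{ is low}\}.$$

For fixed $u$ and $v$, the differences $M_{uj}-M_{vj}$ all have the same sign. Hence every $\nu$-interval $Q$ satisfies

$$|S(u,v)\cap Q|\le\frac{D_\nu(u,v)}{b-a}\sqrt{|Q|}.\tag{7}$$

Read row $i$ in the order $\nu$. Let $\alpha_i$ be the position of its first low entry, or $d+1$ if there is none. Let $\beta_i$ be the position of its last high entry, or $0$ if there is none. As $i$ grows, the set of low columns grows and the set of high columns shrinks. Therefore *both $\alpha_i$ and $\beta_i$ are non-increasing in $i$*.

Define the mixed zones and the potential by

$$Z_i=\{j:\ \alpha_i\le\nu(j)\le\beta_i\},\qquad\Psi(\nu)=\sum_{i=1}^n\sqrt{|Z_i|}.$$

For a row order $\mu$, define $\Psi(\mu)$ in the same way from the mixed zones of the columns.

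**Lemma B.2.** *If $\mu$ is $\nu$-accurate, then*

$$\Psi(\mu)\le13w\sqrt{nd}+6\sqrt{wd\,\Psi(\nu)}.$$

**Proof.** Write $D=D_\nu$.

*Step 1: covering the rows.* Cut $[n]$ greedily into consecutive blocks $B_1,B_2,\dots$. The block $B_\ell$ starts at the first unused row $i_\ell$ and contains all $i\ge i_\ell$ with $D(i_\ell,i)\le r$. Let $I_\ell$ be the set of rows within distance $r$ of some row of $B_\ell$. By monotonicity and the triangle inequality, $I_\ell$ is an interval $\{u_\ell,\dots,v_\ell\}$ with $D(u_\ell,v_\ell)\le3r$.

Consecutive starting points are at distance more than $r$. Monotonicity therefore gives $I_\ell\subseteq B_{\ell-1}\cup B_\ell\cup B_{\ell+1}$, where missing blocks are empty. In particular, intervals $I_\ell$ whose indices agree modulo $3$ are disjoint.

Put

$$S_\ell=S(u_\ell,v_\ell),\qquad\Delta_\ell=(\alpha_{u_\ell}-\alpha_{v_\ell})+(\beta_{u_\ell}-\beta_{v_\ell}).$$

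Within one residue class modulo $3$, the sets $S_\ell$ are disjoint, because a column passes from high to low only once. Within the same class, the $\Delta_\ell$ sum to at most $2d$, because $\alpha$ and $\beta$ each decrease by at most $d$ in total. Hence

$$\sum_\ell|I_\ell|\le3n,\qquad\sum_\ell|S_\ell|\le3d,\qquad\sum_\ell\Delta_\ell\le6d.\tag{8}$$

*Step 2: the new zones.* Take a column $j$ whose mixed zone under $\mu$ is non-empty. In the order $\mu$, let $u$ be the row of its last high entry and $v$ the row of its first low entry. Then $u<v$ and $\mu(u)>\mu(v)$. So the segment between $u$ and $\mu(u)$ meets the segment between $v$ and $\mu(v)$ at some integer $z$, say $z\in B_\ell$.

By accuracy and monotonicity, all of $u,v,\mu(u),\mu(v)$ are within distance $r$ of $z$, so they lie in $I_\ell$. It follows that $j\in S_\ell$, and that the zone has length $\mu(u)-\mu(v)+1\le|I_\ell|$. Summing over $j$,

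$$\Psi(\mu)\le\sum_\ell|S_\ell|\sqrt{|I_\ell|}.\tag{9}$$

*Step 3: the old zones.* The set $S_\ell$ lies in the $\nu$-interval $\{j:\alpha_{v_\ell}\le\nu(j)\le\beta_{u_\ell}\}$. For every $i\in I_\ell$, this interval has length at most

$$|Z_i|+(\alpha_i-\alpha_{v_\ell})+(\beta_{u_\ell}-\beta_i)\le|Z_i|+\Delta_\ell.$$

Thus (7) gives $|S_\ell|\le3w\sqrt{\Delta_\ell}+3w\sqrt{|Z_i|}$ for all $i\in I_\ell$.

Let $y_\ell=(|S_\ell|-3w\sqrt{\Delta_\ell})_+$. Then $y_\ell\le|S_\ell|$, and $y_\ell\le3w\sqrt{|Z_i|}$ for all $i\in I_\ell$. Each row lies in at most three of the $I_\ell$, so

$$\sum_\ell y_\ell\le3d,\qquad\sum_\ell y_\ell|I_\ell|\le9w\Psi(\nu).$$

Combining these bounds with (8), (9) and the Cauchy–Schwarz inequality,

$$\Psi(\mu)\le3w\sum_\ell\sqrt{\Delta_\ell|I_\ell|}+\sum_\ell\sqrt{y_\ell}\sqrt{y_\ell|I_\ell|}\le3w\sqrt{18nd}+\sqrt{27wd\,\Psi(\nu)}.\qquad∎$$

### B.3 From the potential to the loss

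Let $a'=a+(b-a)/3$ and $b'=b-(b-a)/3$. A superscript $-$ marks the quantities $\alpha,\beta,Z,\Psi$ for the levels $(a,a')$. A superscript $+$ marks those for the levels $(b',b)$. The symbols $S$ and $w$ still refer to $(a,b)$.

**Lemma B.3.** *If $\mu$ is $\nu$-accurate, then*

$$\mathcal R^{a,b}(\mu)\le18w^2n+2w\big(\Psi^+(\nu)+\Psi^-(\nu)\big).$$

**Proof.** Suppose that $D_\nu(u,v)\le r$. Every $j\in S(u,v)$ satisfies $\alpha^-_v\le\nu(j)\le\beta^+_u$. Hence $S(u,v)$ is covered by the three $\nu$-intervals

$$Z^-_v,\qquad Z^+_u,\qquad G=\{j:\ \beta^-_v<\nu(j)<\alpha^+_u\}.$$

For $j\in G$ we have $M_{uj}>b'$ and $M_{vj}<a'$. Therefore $(b-a)|G|/3\le r\sqrt{|G|}$, that is, $|G|\le9w^2$. Applying (7) to the other two intervals,

$$|S(u,v)|\le9w^2+w\sqrt{|Z^+_u|}+w\sqrt{|Z^-_v|}.$$

Finally, $\mathcal R^{a,b}(\mu)=\sum_i\big(|S(i,\mu(i))|+|S(\mu(i),i)|\big)$. Apply the last bound to each term and use that $\mu$ is a bijection. ∎

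### B.4 Conclusion

**Proof of Proposition A.1.** We work on $\xi$. Consider any levels with $w\ge1$, and put $\psi_k=\Psi(\tau_k)/(wm)$. Trivially $\psi_0\le\sqrt m$. Lemmas B.1 and B.2 give

$$\psi_k\le13+6\sqrt{\psi_{k-1}}.$$

By induction, $\psi_k\le64\,m^{2^{-k}}$. Since $K-2\ge\log_2\log_2m$, we obtain

$$\Psi(\tau_k)\le128\,wm\qquad\text{for }k\in\{K-2,K-1\}.\tag{10}$$

Now fix $a<b$. If $w<1$, both losses vanish: accuracy on intervals of length one shows that the compared entries differ by at most $r<b-a$.

If $w\ge1$, apply (10) to the levels $(a,a')$ and $(b',b)$, for which $w$ is replaced by $3w$. By Lemma B.3, both $\mathcal R^{a,b}(\tau_K)$ and $\mathcal C^{a,b}(\tau_{K-1})$ are at most

$$18w^2m+2w\cdot2\cdot384\,wm=1554\,w^2m\le\frac{\Gamma}{(b-a)^2}.\qquad∎$$

## C Proof for the classification matrix

**Proof of Theorem 3.3.** We work on $\xi$ and first count the entries with $M_{ij}\ge p+h$ and $\hat\eta(j)>\hat t_i$. Let $t_i=|\{j:M_{ij}\ge p+2h/3\}|$, so that

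$$\hat\eta(j)\le t_i\iff M_{i\hat\eta(j)}\ge p+2h/3.$$

At most $\mathcal C^{p+2h/3,\,p+h}(\hat\eta)\le9\Gamma/h^2$ of the counted entries have $\hat\eta(j)>t_i$. The others belong to the $\hat\eta$-intervals $Q_i=\{j:\hat t_i<\hat\eta(j)\le t_i\}$.

By (5), $\sum_{j\in Q_i}(Y^{(K)}_{ij}-p)\le0$. Hence $\sum_{j\in Q_i}(M_{ij}-p)\le\rho\sqrt{|Q_i|}$. This follows from (6) if $|Q_i|\ge\rho^2$, and from $M_{ij}-p\le1$ otherwise.

Put $e_i=\sum_{j:\hat\eta(j)\le t_i}(p+h/3-M_{ij})_+$. Then

$$\frac h3|Q_i|\le e_i+\rho\sqrt{|Q_i|}\le e_i+\frac h6|Q_i|+\frac{3\rho^2}{2h},$$

so $|Q_i|\le6e_i/h+9\rho^2/h^2$. Writing $x_+=\int_0^\infty\mathbf 1\{x\ge s\}\,ds$ and using Proposition A.1,

$$\sum_ie_i\le\int_0^\infty\mathcal C^{p+h/3-s,\ p+2h/3}(\hat\eta)\,ds\le\int_0^\infty\frac{\Gamma\,ds}{(h/3+s)^2}=\frac{3\Gamma}h.$$

The number of counted entries is therefore at most $(27\Gamma+9n\rho^2)/h^2\le28\Gamma/h^2$.

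The entries with $M_{ij}\le p-h$ and $\hat\eta(j)\le\hat t_i$ are counted in the same way, after reversing the column positions and changing the signs of $M-p$ and $Y^{(K)}-p$. Thus $L_{p,h}(\hat R_p)\le56\Gamma/h^2$ on $\xi$, for all $p$ and $h$. We conclude as in the proof of Theorem 3.2. ∎

## D Proof of the lower bound

**Proof of Proposition 3.1.** We use the two-valued matrices of [9], with Assouad's argument in place of Fano's. By symmetry, assume $n\ge d$. Let $q=\lfloor n/2\rfloor$ and $l=\lfloor\sigma^2/(8\lambda_0h^2)\rfloor\wedge d$. Both are at least $1$.

Form $q$ disjoint pairs of rows. In each pair, independently, choose one row uniformly and call it good. Set $M_{ij}=p+h$ if $i$ is good and $j\le l$, and $M_{ij}=p-h$ otherwise. Then $M\in\mathbb C_{\rm Biso}$.

Switching the choice in one pair changes $2l$ entries by $2h$. Each entry is observed $\lambda_0$ times on average, so the Kullback–Leibler divergence between the two laws of the data is $4\lambda_0lh^2/\sigma^2\le1/2$. By Pinsker's inequality, any guess of whether a given paired row is good fails with probability at least $1/4$.

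Each $\hat R_{ij}$ with $j\le l$ is such a guess. So is $\mathbf 1\{\hat\pi(i)\le q\}$, and each failure of this guess contributes $l$ to $\mathcal L_{p,h}$, whatever $\hat\eta$ is. Both Bayes risks are thus at least $ql/2$, which has the stated order. ∎

## E Concentration of interval sums

**Lemma E.1.** $\mathbb P(\xi)\ge1-\delta$.

**Proof.** Put $\kappa=\sigma\vee1$ and $x=\log(2Km^3/\delta)$, so that $\rho=4\kappa\sqrt{x/\lambda}$. Fix a round $k$ and condition on the earlier batches. They determine $\tau_{k-1}$ and are independent of $Y^{(k)}$. Fix $i$ and $Q$ as in (6), and let $X=\lambda\sum_{j\in Q}(Y^{(k)}_{ij}-M_{ij})$.

Suppose that $\kappa|\theta|\le1/2$. The numbers $z_j=\theta M_{ij}+\theta^2\sigma^2/2$ then satisfy $|z_j|\le\frac54\kappa|\theta|\le1$, so $e^{z_j}\le1+z_j+z_j^2$. The formula for the Laplace transform of a compound Poisson sum gives

$$\log\mathbb Ee^{\theta X}\le\lambda\sum_{j\in Q}\big(e^{z_j}-1-\theta M_{ij}\big)\le3\lambda|Q|\kappa^2\theta^2.$$

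Take $\theta=\pm\kappa^{-1}\sqrt{x/(\lambda|Q|)}$, which is allowed because $|Q|\ge\rho^2$. By Markov's inequality,

$$\mathbb P\big(|X|>\lambda\rho\sqrt{|Q|}\big)\le2e^{3x-4x}=\frac\delta{Km^3}.$$

There are at most $m^3$ pairs $(i,Q)$ in each of the $K$ rounds, and a union bound finishes the proof. ∎
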